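# Adaptive Design of Multi-Arm Clinical Trials: An Exact Optimality Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial with several candidate treatments must decide which one to study next, how large an experiment to run, and when to stop. We study these decisions in the diffusion model of Wang and Zenios, extended to any number of treatments. Our main result identifies the most powerful of all adaptive designs for a given sample size. It always samples the treatment with the strongest evidence. Its familywise error rate and worst-case power, over all effects outside an indifference zone, have closed forms. These give the exact minimum sample size of a multi-arm trial. With four treatments and conventional error rates, the minimum is less than half of what a balanced trial needs. We also show that every design with early stopping is dominated, at all interim times simultaneously, by one that samples the leader. For the economic objective, with discounting and a menu of experiments, we give conditions under which the same allocation is optimal. When abandonment pays zero, the whole policy follows from the one-treatment solution and one scalar differential equation. When discounting and a menu are combined with a reward for correct abandonment, sampling the leader can be strictly suboptimal.

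*Key words:* clinical trial, multi-arm design, familywise error, sequential hypothesis testing, stochastic control.

## 1. Introduction

Sponsors of clinical trials often hold several candidate treatments for one disease and intend to bring at most one to market. Testing each at full size is expensive. Adaptive designs save patients by moving recruitment toward the candidates that look best. The designer then needs to know which allocation rule to use, and how much any rule could possibly save.

For a single treatment, Wang and Zenios (henceforth WZ) approximate the log-likelihood ratio by a diffusion. They find the optimal experiments and stopping boundaries, and adapt the solution to error constraints. They leave three or more hypotheses as an open direction, since the belief then becomes multidimensional. They also note that their design does not bound the realized length of the trial.

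This paper treats $n$ treatments, hence at least $2^n$ hypotheses, and allows a hard cap on the sample size. Within the diffusion model, the theorems are exact. They do not require small error probabilities or small costs.

**Contributions.** First, we find the design with the greatest worst-case power at a given cap and type I error, and compute both error rates (Theorem 1). This extends the textbook sample size formula to the best adaptive $n$-arm trial. Second, we prove that designs which sample the leader can match any competitor's error spending, futility stopping and power at all times at once (Theorem 2). Third, we give conditions under which the choice of treatment separates from the choice of experiment in WZ's economic problem (Theorem 3). We also show that WZ's two-sided reward can destroy this separation (Proposition 1). Fourth, we solve the discounted problem with a menu of experiments and one-sided rewards, for every $n$ and all independent priors, when a false approval costs at least what a true one earns (Theorem 4).

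**The Organization of the Paper.** §2 reviews earlier work, §3 states the model, and §4 introduces leader designs. §5 treats error constraints and §6 the economic objective. §7 gives numerical values and §8 discusses limitations. Proofs are in the Electronic Companion.

## 2. Literature Review

Three streams of work are relevant.

**Multi-Arm Trials and Selection.** Paulson (1962) and Bechhofer and Turnbull (1978) study the selection of a treatment that beats a standard. Stallard and Todd (2003) and Magirr et al. (2012) construct multi-stage trials with error control. These papers work within particular families of designs. Bounds covering all adaptive designs appear in adaptive sensing (Castro 2014), where adaptation is known to save a factor of order $\log n$. Theorem 1 gives the optimum itself for every $n$.

**Optimal Learning Before a Decision.** Moscarini and Smith (2001), Harrison and Sunar (2015) and WZ control the intensity of learning about one binary unknown. We use their one-dimensional solution, including the rule that intensity rises with the current value. Chick and Gans (2009) and Chick et al. (2022) give approximations and heuristics for many alternatives.

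The closest work to §6 is Ke and Villas-Boas (2019), who treat two binary alternatives and an outside option. They find that sampling the weaker alternative can be optimal when the outside option is weak. Ke et al. (2016) study a related model with arithmetic Brownian valuations. Our boundary equation generalizes the smooth-pasting calculations in these two papers.

**Brownian Search.** Following the leader goes back to Posner and Rumsey (1966) and Zigangirov (1966), who assume that exactly one of $n$ channels carries a signal. Ernst et al. (2020) show that it can fail to be optimal. Simchi et al. (2027) give an optimality proof for this scanning problem. They also solve a time-penalized version with three channels, where the runner-up is sometimes sampled. Fixed-horizon versions appear in Castañón (1995) and in the preprint arXiv:2612.07553. Bayraktar and Kravitz (2014) treat an unlimited supply of channels. In our setting the supply is finite, any number of treatments may work, and false approvals are constrained.

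Our proofs use the interchange idea of bandit theory, weak majorization (Marshall et al. 2011), and the smoothing method of Krylov (2000). Continuous-time leader allocations were constructed by Mandelbaum (1987), and their description through a running minimum is familiar in Brownian search. The main new step is to carry the interchange inequality through the decisions to approve, abandon and change experiments.

## 3. Problem Formulation

There are $n\ge2$ treatments. Treatment $i$ has effect $\theta_i$, measured in units of the target effect. It is *ineffective* if $\theta_i\le0$ and *effective* if $\theta_i\ge1$. Let $\Theta=\{\theta\in\mathbb R^n:\theta_i\notin(0,1)\text{ for all }i\}$. Each treatment is compared with a known standard or with its own control group.

Let $L_i$ be the log-likelihood ratio of $\theta_i=1$ against $\theta_i=0$. We measure time in *information*, the accumulated variance of these ratios, which is proportional to sample size. As in WZ, there are $N$ experiments. Experiment $m$ produces information $\eta_m>0$ and costs $c_m>0$ per unit of calendar time.

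**Definition 1.** A *design* with cap $T<\infty$ consists of continuous adapted processes $A_i,I_m,L_i$ starting at zero, a stopping time $\tau\le T$, and an $\mathcal F_\tau$-measurable decision $d\in\{0,\dots,n\}$. The information $A_i$ spent on treatment $i$ and the information $I_m$ obtained from experiment $m$ are nondecreasing, with $\sum_iA_i(t)=\sum_mI_m(t)=t$. Under the global null $P_0$, the processes $M_i=L_i+A_i/2$ are martingales with $\langle M_i,M_j\rangle=1_{\{i=j\}}A_i$. The other laws satisfy

$$\frac{dP_\theta}{dP_0}\Big|_{\mathcal F_t}=\exp\sum_i\Big(\theta_iL_i(t)+\tfrac12\theta_i(1-\theta_i)A_i(t)\Big).\tag{1}$$

Decision $d=i\ge1$ approves treatment $i$, and $d=0$ abandons all treatments. Under $P_\theta$, $L_i$ has drift $(\theta_i-\frac12)\,dA_i$. The definition includes randomized, group sequential and simultaneous recruitment. For convenience the processes are continued after $\tau$.

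The *familywise error* of a design is the supremum over $\Theta$ of the probability of approving an ineffective treatment. Its *worst-case power* is the infimum of the probability of approving an effective treatment, over those $\theta\in\Theta$ that have one.

For the economic problem, the $\theta_i\in\{0,1\}$ are independent with $P(\theta_i=1)=p_i\in(0,1)$. Approval pays $R_a$ if the treatment is effective and $-\kappa_a$ otherwise. Abandonment pays $R_0$ if no treatment is effective and $-\kappa_0$ otherwise. All four constants are nonnegative. Given a discount rate $\lambda\ge0$, put $r_m=\lambda/\eta_m$, $k_m=c_m/\eta_m$ and $D_t=\exp(-\sum_mr_mI_m(t))$. The *economic benefit* is

$$E\Big[D_\tau\cdot(\text{terminal payoff})-\int_0^\tau D_t\sum_mk_m\,dI_m(t)\Big].\tag{2}$$

Here we also allow $T=\infty$, with $\tau$ almost surely finite. With one treatment, (2) is WZ's continuous-time objective.

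## 4. Leader Designs

Write $X=x+L$, where $x=0$ in §5 and $x_i=\log(p_i/(1-p_i))$ in §6. Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the ordered coordinates. Treatment $i$ is a *leader* if $X_i=X_{(1)}$.

**Definition 2.** A *leader design* satisfies $\int1_{\{X_i<X_{(1)}\}}\,dA_i=0$ for every $i$, and approves only a current leader.

**Intuition.** Suppose that the log-likelihood ratios move on a fine grid. One observation on a trailing treatment cannot make it overtake the leader, so that observation can be exchanged with the next one. It is worth taking early only if it might change some other decision, such as whether to stop. The proofs show that an observation on the leader is at least as useful for each such decision.

**Formal Description.** Leader designs exist (Lemma EC.4), and their ordered state is two-dimensional.

**Lemma 1.** *In a leader design, let $Y_t=\min_{s\le t}X_{(1)}(s)$. Then $X_{(r)}(t)=\min(x_{(r)},Y_t)$ for all $r\ge2$. If $x=0$ and $B=\sum_iL_i$, then*

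$$X_{(1)}(t)=B_t-\Big(1-\frac1n\Big)\min_{s\le t}B_s.\tag{3}$$

*Under $P_0$, $B$ is a Brownian motion with drift $-1/2$.*

## 5. Control of Type I and II Errors

### 5.1. The Most Powerful Design

Let $\Phi$ be the standard normal distribution function and $b=(n-1)/(n+1)$. For $T>0$ and $K\ge0$, define

$$\Psi(T,K)=b\exp\Big(\frac K{n+1}-\frac{nT}{2(n+1)^2}\Big)\,\Phi\Big(\frac{bT/2-K}{\sqrt T}\Big),$$

$$\alpha(T,K)=\Phi\Big(\frac{-K-T/2}{\sqrt T}\Big)+e^{-K}\Psi(T,K),\qquad\beta(T,K)=\Phi\Big(\frac{K-T/2}{\sqrt T}\Big)+\Psi(T,K).\tag{4}$$

**Theorem 1.** *Consider the design that samples the leader until time $T$, approves it if $X_{(1)}(T)\ge K$, and otherwise abandons.*

*i) Its familywise error is $\alpha(T,K)$, attained at $\theta=0$.*

*ii) Its worst-case power is $1-\beta(T,K)$, attained when one effect equals 1 and the rest equal 0.*

*iii) No design with cap $T$ and $P_0(d\ge1)\le\alpha(T,K)$ has greater worst-case power. With a smaller cap, the worst-case power is strictly smaller.*

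Putting $n=1$ gives $\Psi=0$, and (4) becomes the error rates of the $z$-test. The term $\Psi$ is the exact price of not knowing which treatment to test.

**Corollary 1.** *Let $0<\alpha_0\le\beta_0<1/2$. The equations $\alpha(T,K)=\alpha_0$ and $\beta(T,K)=\beta_0$ have a solution $(T_n,K_n)$. The number $T_n$ is the smallest cap at which any design has familywise error at most $\alpha_0$ and worst-case power at least $1-\beta_0$. As $n\to\infty$, $T_n/n\to2\log(1/\beta_0)$.*

### 5.2. Early Stopping

Let $\nu$ be any permutation-invariant distribution on $\{0,1\}^n\setminus\{0\}$, and let $P_\nu=\sum_\theta\nu(\theta)P_\theta$. The number of effective treatments may thus have any distribution on $\{1,\dots,n\}$.

**Theorem 2.** *For every such $\nu$ and every design with cap $T$, there is a leader design with cap $T$ whose outcome $(\tau^*,d^*)$ satisfies, for all $t\le T$,*

$$\begin{aligned}P_0(d^*\ge1,\ \tau^*\le t)&\le P_0(d\ge1,\ \tau\le t),\\P_0(d^*=0,\ \tau^*\le t)&\ge P_0(d=0,\ \tau\le t),\\P_\nu(d^*\text{ is effective},\ \tau^*\le t)&\ge P_\nu(d\text{ is effective},\ \tau\le t).\end{aligned}$$

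*Under every $\theta\in\{0,1\}^n$, its probability of a false approval by time $t$ is at most $P_0(d^*\ge1,\tau^*\le t)$.*

A regulator may therefore prescribe any schedule for spending type I error, and a sponsor any schedule for stopping futile trials. Sampling the leader remains optimal, however strongly an early success is preferred to a late one.

## 6. The Economically Optimal Policy

### 6.1. Separating the Treatment from the Experiment

**Theorem 3.** *Suppose that $\kappa_a\ge R_a+2\kappa_0$ and that at least one of the following holds:*

*i) $R_0=\kappa_0=0$;  ii) $N=1$;  iii) $\lambda=0$.*

*Then, for all priors and every finite cap, a leader design maximizes (2). Without a cap, leader designs have the same supremum as all designs.*

Some condition on $\kappa_a$ is needed, by the results of Ke and Villas-Boas (2019). WZ's calibration $(R_0,\kappa_0,R_a,\kappa_a)=(3000,0,2700,4000)$ satisfies ours. The second hypothesis cannot be dropped either.

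**Proposition 1.** *There are instances with $n=N=2$, $\lambda>0$, $R_0>0$, $\kappa_0=0$, $\kappa_a=R_a$ and $T=\infty$ in which some design earns strictly more than the supremum over leader designs. The prior $p_2$ can be arbitrarily small.*

The cause is the U-shaped value function behind WZ's unimodal policies. Near its minimum, a small change in the abandonment payoff changes the best speed. It can then pay to sample a nearly hopeless treatment only to learn how fast to test the other.

### 6.2. The Explicit Policy

Let $T=\infty$, $R_0=\kappa_0=0$, $\kappa_a\ge R_a>0$ and $p_1\ge\dots\ge p_n$. Define

$$G(\pi)=R_a\pi-\kappa_a(1-\pi),\qquad\Gamma=\tfrac12\pi^2(1-\pi)^2\partial_\pi^2,\qquad\phi(v)=\min_m\frac{c_m+\lambda v^+}{\eta_m}.$$

Let $v(\cdot\,;u)$ be the solution of $\Gamma v=\phi(v)$ that is tangent to $G$ at $u$. There is a unique $u^*$ for which its minimum is zero, and we call the minimizer $l^*$. These are the thresholds for a single treatment. Put $J(y)=\#\{j\ge2:p_j>y\}$. Set $U(y)=u^*$ for $y\le l^*$, and for $y>l^*$ let $U$ be a continuous solution of

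$$U'(y)=J(y)\,\frac{\partial_\pi v(y;U(y))}{\partial_uv(y;U(y))},\tag{5}$$

with $U$ constant where $J=0$.

**Theorem 4.** *Equation (5) has a nondecreasing solution with $U<1$. Let $\pi_{(1)}\ge\pi_{(2)}$ be the two largest posterior probabilities of effectiveness. The following policy maximizes (2).*

*i) Abandon when $\pi_{(1)}\le l^*$.*

*ii) Approve the leader when $\pi_{(1)}\ge U(\pi_{(2)})$.*

*iii) Otherwise sample the leader, using an experiment that minimizes $(c_m+\lambda V)/\eta_m$, where $V=v(\pi_{(1)};U(\pi_{(2)}))$.*

*If $l^*<p_1<U(p_2)$, the optimal benefit is $v(p_1;U(p_2))$.*

Compared with a stand-alone trial, reserve treatments leave the futility threshold unchanged. They weakly raise both the approval threshold and the speed at which the leader is tested.

## 7. Numerical Illustration

Take $\alpha_0=0.025$ and $\beta_0=0.1$. Table 1 lists rounded pairs $(T,K)$ that meet both targets according to (4).

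For comparison, a balanced design gives information $T/n$ to each treatment. It approves the best one if its $z$-statistic exceeds $z_n$, where $\Phi(z_n)^n=1-\alpha_0$. Its worst-case power is at most $\Phi(\sqrt{T/n}-z_n)$, so it needs $T\ge n(z_n+\Phi^{-1}(1-\beta_0))^2$.

**Table 1.** Information required. A single treatment needs 10.5.

| $n$ | $K$ | Optimal design | Balanced design (lower bound) | Saving |
|---|---|---|---|---|
| 2 | 1.29 | 16.2 | 24.8 | 35% |
| 4 | 1.37 | 26.0 | 57.0 | 54% |
| 8 | 1.385 | 44.7 | 128.8 | 65% |

These savings are in the maximum sample size, so they hold on every realization.

## 8. Discussion

Formula (4) gives a benchmark for any practical design in this model. A trial with a few interim analyses can be judged by how close it comes to $T_n$.

Several limitations remain. First, the error guarantees exclude effects strictly between zero and the target. The lower bound on sample size still applies if such effects are admitted, but we do not claim that it is then attained. Second, the treatments share one menu and one payoff structure, and a shared control group with unknown mean is not covered. Third, outcomes are immediate and switching is free. Finally, we do not characterize the economic optimum outside the conditions of Theorem 3. Proposition 1 shows that it can require a different allocation rule.

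## References

Bayraktar E, Kravitz R (2014) Quickest search over Brownian channels. *Stochastics* 86.

Bechhofer RE, Turnbull BW (1978) Two (k+1)-decision selection procedures for comparing k normal means with a specified standard. *J. Amer. Statist. Assoc.* 73.

The Brownian scanning problem over a fixed horizon (2026) Preprint, arXiv:2612.07553.

Castañón DA (1995) Optimal search strategies in dynamic hypothesis testing. *IEEE Trans. Systems Man Cybernet.* 25.

Castro RM (2014) Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20.

Chick SE, Gans N (2009) Economic analysis of simulation selection problems. *Management Sci.* 55.

Chick SE, Gans N, Yapar Ö (2022) Bayesian sequential learning for clinical trials of multiple correlated medical interventions. *Management Sci.* 68.

Ernst PA, Rogers LCG, Zhou Q (2020) When is it best to follow the leader? *Stochastic Process. Appl.* 130.

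Harrison JM, Sunar N (2015) Investment timing with incomplete information and multiple means of learning. *Oper. Res.* 63.

Ke TT, Shen ZJM, Villas-Boas JM (2016) Search for information on multiple products. *Management Sci.* 62.

Ke TT, Villas-Boas JM (2019) Optimal learning before choice. *J. Econom. Theory* 180.

Krylov NV (2000) On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* 117.

Magirr D, Jaki T, Whitehead J (2012) A generalized Dunnett test for multi-arm multi-stage clinical studies with treatment selection. *Biometrika* 99.

Mandelbaum A (1987) Continuous multi-armed bandits and multiparameter processes. *Ann. Probab.* 15.

Marshall AW, Olkin I, Arnold BC (2011) *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. (Springer).

Moscarini G, Smith L (2001) The optimal level of experimentation. *Econometrica* 69.

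Paulson E (1962) A sequential procedure for comparing several experimental categories with a standard or control. *Ann. Math. Statist.* 33.

Posner E, Rumsey H (1966) Continuous sequential decision in the presence of a finite number of hypotheses. *IEEE Trans. Inform. Theory* 12.

Simchi TY, Kochman Y, Sabag O (2027) Yes, follow the leader! On optimal Gaussian scanning. Preprint, arXiv:2612.45534.

Sion M (1958) On general minimax theorems. *Pacific J. Math.* 8.

Stallard N, Todd S (2003) Sequential designs for phase III clinical trials incorporating treatment selection. *Statist. Medicine* 22.

Wang Z, Zenios S. Adaptive design of clinical trials: A sequential learning approach. Manuscript, Stanford Graduate School of Business.

Zigangirov KS (1966) On a problem in optimal scanning. *Theory Probab. Appl.* 11.

---

# Electronic Companion

## Appendix EC.1. Proof of Lemma 1

For $i\ne j$, Tanaka's formula gives

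$$d\min(X_i,X_j)=1_{\{X_i\le X_j\}}dX_i+1_{\{X_j<X_i\}}dX_j-\tfrac12d\Lambda,$$

where $\Lambda$ is a local time. Since $\langle X_i-X_j\rangle=A_i+A_j$, the occupation formula gives

$$\int1_{\{X_i=X_j\}}\,d(A_i+A_j)=0.\tag{6}$$

By (6) and Definition 2, the first two terms vanish. So every pairwise minimum is nonincreasing. For $r\ge2$, $X_{(r)}$ is the largest of the minima over sets of size $r$, and is also nonincreasing. Hence $X_{(r)}(t)\le\min(x_{(r)},Y_t)$.

A coordinate is locally constant whenever it is not a leader. Therefore $X_{(r)}$ is locally constant whenever $X_{(r)}<X_{(1)}$. It cannot then descend through values below $Y_t$ before time $t$, which proves equality.

If $x=0$, then $B_s=X_{(1)}(s)+(n-1)Y_s\ge nY_s$, with equality when $X_{(1)}(s)=Y_s$. Thus $\min_{s\le t}B_s=nY_t$, and (3) follows. The last claim is Lévy's characterization. □

## Appendix EC.2. A Lattice Problem and Its Limit

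Sums over $\theta$ now range over $\{0,1\}^n$. Put $H(x)=\prod_i(1+e^{x_i})$. Consider payoffs $g_d(t,x)=\sum_\theta g_{d,\theta}(t)e^{\theta\cdot x}$ with continuous coefficients. Assume that $g_0$ is symmetric in $x$, that permuting the coordinates permutes $g_1,\dots,g_n$ accordingly, and that $g_i\ge g_j$ whenever $x_i\ge x_j$. For any $r_m,k_m\ge0$, the objective is

$$\mathcal J=E_0\Big[D_\tau g_d(\tau,X_\tau)-\int_0^\tau D_tH(X_t)\sum_mk_m\,dI_m(t)\Big].$$

Let $\Delta=T/M=\delta^2$ for an integer $M$, and let $q=1/(1+e^\delta)$. Write $\mathbf e_j$ for $\delta$ times the $j$th unit vector, and define

$$\mathsf P_jF(x)=qF(x+\mathbf e_j)+(1-q)F(x-\mathbf e_j).$$

These operators commute and fix each $e^{\theta\cdot x}$. With $\omega_m=e^{-r_m\Delta}$ and $\gamma_m=k_m\Delta$, set $W_M=\max_dg_d(T,\cdot)$ and

$$C_k=\max_{j,m}(\omega_m\mathsf P_jW_{k+1}-\gamma_mH),\qquad W_k=\max\{C_k,\ \max_dg_d(k\Delta,\cdot)\}.\tag{7}$$

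Unfolding the recursion gives

$$W_k(x)=\max_\sigma\sum_\theta a_\theta(\sigma)e^{\theta\cdot x}.\tag{8}$$

Here $\sigma$ ranges over the finitely many rules that choose actions from past increments. The coefficient $a_\theta(\sigma)$ is the expected discounted value of $g_{d,\theta}$, net of the costs $\gamma_m$, when coordinate $j$ steps up with probability $qe^{\delta\theta_j}$. These coefficients are bounded uniformly in $k$ and $M$.

### EC.2.1. Step I: Interchange and Monotonicity

Let $\mathcal L$ be the class of symmetric functions $F$ on $\delta\mathbb Z^n$ such that $\mathsf P_iF(x)\ge\mathsf P_jF(x)$ for all $j$ whenever $i$ is a leader at $x$. For symmetric $F$, write $\mathsf P_*F(x)=\mathsf P_iF(x)$ with $i$ a leader. By symmetry, only indices with $x_j<x_i$ need checking. The class $\mathcal L$ is closed under positive scaling and under adding multiples of $H$ or $g_0$.

**Lemma EC.1.** *If $F\in\mathcal L$, then $\mathsf P_*F\in\mathcal L$.*

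*Proof.* Let $i$ lead at $x$, with $x_j<x_i$. Then $i$ also leads at $x\pm\mathbf e_j$. So at $x$,
$$\mathsf P_j\mathsf P_*F=\mathsf P_j\mathsf P_iF=\mathsf P_i\mathsf P_jF\le\mathsf P_i\mathsf P_*F.\qquad\square$$

Let $S_r(x)$ be the sum of the $r$ largest coordinates. Write $x\preceq y$ if $S_r(x)\le S_r(y)$ for all $r$, and call $f$ *monotone* if it is nondecreasing in this order. Every symmetric, convex, coordinatewise nondecreasing function is monotone (Marshall et al. 2011, Chapter 3).

**Lemma EC.2.** *Let $h=1$ or $h=H$, and let $f$ be monotone.*

*a) The function $\mathsf P_*(hf)/h$ is monotone.*

*b) If $hf\in\mathcal L$ and $\chi$ is convex and nondecreasing, then $h\chi(f)\in\mathcal L$.*

*Proof.* The operator $\mathsf P_j^hf=\mathsf P_j(hf)/h$ is a Markov kernel. Its upward probability is $q$ or $q(1+e^{x_j+\delta})/(1+e^{x_j})$, which is nondecreasing in $x_j$.

a) Let $x^\pm$ denote $x$ with a leader moved up or down, and let $x\preceq y$. Since $S_r(x^+)=S_r(x)+\delta$, we have $x^-\preceq x^+\preceq y^+$.

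Next, $S_r(x^-)=S_r(x)-\delta$ if $x$ has at most $r$ leaders, and $S_r(x^-)=S_r(x)$ otherwise. On the lattice, $x^-\preceq y^-$ could therefore fail only if, for some $r$, $S_r(x)=S_r(y)$, $x$ has more than $r$ leaders, and $y$ has at most $r$. In that case $S_{r+1}(y)\ge S_{r+1}(x)$ gives $y_{(r+1)}\ge x_{(1)}=S_r(y)/r$. This forces $y$ to have more than $r$ leaders, a contradiction. As $x_{(1)}\le y_{(1)}$, the two steps can be coupled to preserve the order.

b) If $i$ leads at $x$, then $x-\mathbf e_i\preceq x\pm\mathbf e_j\preceq x+\mathbf e_i$. Let $\bar\chi$ be the chord of $\chi$ over $[f(x-\mathbf e_i),f(x+\mathbf e_i)]$. It is affine, nondecreasing, and at least $\chi$ on that interval. So at $x$,
$$\mathsf P_j^h\chi(f)\le\bar\chi(\mathsf P_j^hf)\le\bar\chi(\mathsf P_i^hf)=\mathsf P_i^h\chi(f).\qquad\square$$

### EC.2.2. Step II: The Option to Approve

**Lemma EC.3.** *Fix $t$. Let $C\in\mathcal L$, $W=\max(C,g_1,\dots,g_n)$ and $F^i=W-g_i$. Suppose that for all $i\ne j$,*

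$$F^i(y)\le e^\delta F^i(y-\mathbf e_i-\mathbf e_j)\quad\text{if }y_i\ge y_j,\tag{9}$$
$$F^i(y)\le F^i(y-\mathbf e_i+\mathbf e_j)\quad\text{if }y_i>y_j.\tag{10}$$

*Then $W\in\mathcal L$.*

*Proof.* Let $i$ lead at $x$, with $x_j<x_i$. At $x\pm\mathbf e_j$ we have $W=\max(C,g_i)$. If $F^i$ is positive at both points, then $\mathsf P_jW=\mathsf P_jC\le\mathsf P_iC\le\mathsf P_iW$ at $x$.

Otherwise $F^i$ vanishes at one of them. Apply (9) or (10) at the other. Since $qe^\delta=1-q$ and $F^i\ge0$,
$$\mathsf P_jF^i(x)\le(1-q)F^i(x-\mathbf e_i)\le\mathsf P_iF^i(x).$$
Both operators fix $g_i$, so the claim follows. □

### EC.2.3. Step III: Passage to the Diffusion

**Lemma EC.4.** *The laws under $P_0$ of leader designs with cap $T$ form a nonempty, convex, weakly compact set on which $\mathcal J$ is continuous. If $W_k\in\mathcal L$ for all $k$ and $M$, then a leader design maximizes $\mathcal J$ among all designs.*

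*Proof.* **Compactness.** The $A_i$ and $I_m$ are 1-Lipschitz, and $\langle M_i\rangle=A_i$. Hence the laws of $(X,A,I,\tau,d)$ are tight, and each exponential moment of $\sup_t|X_t|$ is uniformly bounded. This gives uniform integrability and the continuity of $\mathcal J$.

The martingale conditions say that increments after time $s$ of $M_i$ and of $M_iM_j-1_{\{i=j\}}A_i$ are orthogonal to bounded continuous functions of the past. Here the past consists of the paths up to $s$ and the variables $(s-\tau)^+1_{\{d=i\}}$, $0\le i\le n$. These conditions survive mixtures and weak limits. In the right-continuous filtration so generated, with everything known at $T$, $\tau$ is a stopping time and $d$ is $\mathcal F_\tau$-measurable. The leader conditions are $\int(X_{(1)}-X_i)\,dA_i=0$, and $X_d(\tau)=X_{(1)}(\tau)$ on $\{d\ge1\}$. Both are closed.

**Lower bound.** Take lattice points $x^\delta\to x$. Run lattice policies that sample only leaders up to time $T$ and approve only leaders, and interpolate linearly. A step has mean $-\Delta/2+O(\Delta^2)$ and square $\Delta$. The same tightness and martingale arguments show that subsequential limits exist and are leader designs. If every $W_k\in\mathcal L$, these policies can be chosen optimal in (7). Thus some leader design has $\mathcal J=\limsup_MW_0(x^\delta)$.

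**Upper bound.** Below, $C$ and $C_\epsilon$ are constants independent of $k$ and $M$. By (8), $|W_k|\le CH$ and
$$|W_k(x)-W_k(y)|\le CH(x)(e^{|x-y|_1}-1).$$
Let $\tilde W_k$ be the convolution of $W_k$ with a smooth probability density supported in a ball of radius $\epsilon<1$. Then $|\tilde W_k-W_k|\le C\epsilon H$, and the derivatives of $\tilde W_k$ through order three are at most $C_\epsilon H$ in size.

Convolve the inequality $W_k\ge\omega_m\mathsf P_jW_{k+1}-\gamma_mH$ and expand by Taylor's formula. For all $j$ and $m$,

$$\tilde W_k\ge\tilde W_{k+1}+\Delta\Big[\tfrac12(\partial_j^2-\partial_j)\tilde W_{k+1}-r_m\tilde W_{k+1}-k_mH\Big]-(C_\epsilon\delta+C\epsilon)\Delta H.$$

Now take any design and apply Itô's formula to $D_t\tilde W_{k+1}(X_t)$ on $[k\Delta,(k+1)\Delta]$. Freezing the drift and cost integrands at $k\Delta$ produces a conditional expected error of at most $C_\epsilon\delta\Delta H(X_{k\Delta})$. So
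$$D_{k\Delta}\tilde W_k(X_{k\Delta})-\int_0^{k\Delta}D_tH(X_t)\sum_mk_m\,dI_m$$
is a supermartingale up to errors with total expectation at most $(C_\epsilon\delta+C\epsilon)TH(x)$. Stop it at $\tau$ rounded up to the grid, and use $W_k\ge g_d$. Letting $M\to\infty$ and then $\epsilon\to0$ gives $\mathcal J\le\liminf_MW_0(x^\delta)$. □

## Appendix EC.3. Proofs of Theorems 1 and 2

### EC.3.1. Proof of Theorem 2

Take one experiment with $r_1=k_1=0$. For nonnegative, nonincreasing continuous functions $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ on $[0,T]$, put

$$g_0=\zeta_0(t),\qquad g_i=-\zeta_1(t)+\zeta_2(t)\sum_{\theta:\theta_i=1}\nu(\theta)e^{\theta\cdot x}.$$

These satisfy the assumptions of EC.2. By (1), the objective is

$$\mathcal J_\zeta=E_0[\zeta_0(\tau);d=0]-E_0[\zeta_1(\tau);d\ge1]+E_\nu[\zeta_2(\tau);d\text{ is effective}].\tag{11}$$

We show by backward induction that $W_k$ is monotone and lies in $\mathcal L$. The function $\max_{i\ge1}g_i$ is symmetric, convex and nondecreasing, hence monotone. By the induction hypothesis and Lemmas EC.1 and EC.2, $C=\max(g_0,\mathsf P_*W_{k+1})$ is monotone and lies in $\mathcal L$. At $k=M$, take $C=g_0$. It remains to check (9) and (10).

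By (8), $W_k-g_i$ is a maximum of sums $\sum_\theta a'_\theta e^{\theta\cdot x}$. Because the weights are nonnegative and nonincreasing, $a'_\theta\ge0$ when $\theta_i=0$, and $a'_\theta\le0$ when $\theta_i=1$.

Adding $\mathbf e_i+\mathbf e_j$ to $x$ multiplies the nonnegative terms by at most $e^\delta$ and the nonpositive terms by at least $e^\delta$. This proves (9). Adding $\mathbf e_i-\mathbf e_j$ multiplies them by at most 1 and at least 1, respectively. This proves (10). By Lemmas EC.3 and EC.4, a leader design maximizes (11) for each $\zeta$.

Fix a competitor $\mathcal D$. The difference $\mathcal J_\zeta(\mathcal D^*)-\mathcal J_\zeta(\mathcal D)$ is affine and continuous both in the law of the leader design $\mathcal D^*$ and in $\zeta$. The first ranges over a compact convex set and the second over a convex set. Sion's (1958) minimax theorem therefore allows the maximum and infimum to be exchanged. We obtain a single $\mathcal D^*$ for which the difference is nonnegative for every $\zeta$. Setting two weights to zero and letting the third decrease to $1_{[0,t]}$ gives the three inequalities.

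On a false approval, Lemma 1 shows that every effective treatment has $X_i(\tau^*)=Y_{\tau^*}\le0$. The density (1) is then at most 1, which gives the final claim. □

### EC.3.2. Proof of Theorem 1

**Power.** Let $f(s,z)$ be the $N(s/2,s)$ density, and put $Q_1(s,z)=\int_z^\infty f(s,y)\,dy$. Completing the square gives

$$\Psi(s,z)=b\int_0^\infty e^{-y/(n+1)}f(s,z+y)\,dy.$$

Hence $0\le\Psi\le Q_1$ and $\partial_z\Psi=\frac{1-b}2\Psi-bf$. Both $Q_1$ and $\Psi$ solve $\partial_s=\frac12(\partial_z^2-\partial_z)$. Put $Q=Q_1-\Psi$, so that $Q(T,K)=1-\beta(T,K)$ and
$$\partial_zQ=-(1-b)(f+\Psi/2).$$

For $g\ge0$, define

$$u^-(s,g,z)=Q(s,z+g),\qquad u^+(s,g,z)=Q_1(s,z-g)-e^{-g}\Psi(s,z+g).$$

Both equal $Q(s,z)$ at $g=0$, and they solve $u^\pm_s=\frac12(u^\pm_{gg}\pm u^\pm_g)$. Also $u^-_g\le0$ and

$$u_g^+=f(s,z-g)+e^{-g}\big(\tfrac{1+b}2\Psi+bf\big)(s,z+g)\ge0.$$

At $g=0$, the last expression equals $(1+b)(f+\Psi/2)$.

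Let $\theta\in\Theta$ have $n_+\ge1$ effective treatments. Write $u^i=u^+$ for these and $u^i=u^-$ for the rest. With $s=T-t$ and $z_t=K-Y_t$, consider the bounded process

$$Z_t=\sum_iu^i(s,X_i(t)-Y_t,z_t)-(n-1)Q(s,z_t).$$

By Lemma 1 and (6), at almost every time exactly one $X_i$ exceeds $Y$. The process $z$ increases only when all $X_i$ equal $Y$. Itô's formula under $P_\theta$ therefore leaves two finite-variation terms:

- The coefficient of $dt$ is $(\theta_i-1)u^+_g$ if the leader $i$ is effective, and $\theta_iu_g^-$ otherwise. Both are nonnegative.
- The coefficient of $dz$ is $\partial_zQ+\sum_iu^i_g(s,0,z)=2(n_+-1)(f+\Psi/2)\ge0$.

So $Z$ is a submartingale. It is a martingale when $\theta=\theta^i$, the $i$th unit vector.

By (1) and (3), almost surely $z_T>0$ and $X_{(1)}(T)\ne K$. As $t\uparrow T$, $Z_t$ thus tends to the indicator that an effective treatment is approved. Since $Z_0=Q(T,K)$, part ii) follows.

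**Familywise error.** The equality just proved holds for every $K\ge0$. With (1), it shows that the $P_0$-density of $X_{(1)}(T)$ at $z>0$ is

$$-ne^{-z}\partial_zQ(T,z)=(1+b)e^{-z}(f+\Psi/2)(T,z)=-\partial_z\alpha(T,z).$$

Thus $P_0(d\ge1)=\alpha(T,K)$.

For $\theta\in\Theta$, let $\theta'_i=\min(\theta_i,0)$. On a false approval, every effective treatment has $L_i\le0$, so $dP_\theta/dP_{\theta'}\le1$ by (1). Under $P_{\theta'}$, $B$ is a Brownian motion with drift $-1/2$ plus the nonincreasing process $\sum_i\theta'_iA_i$. By (3),
$$X_{(1)}(T)=\max_{s\le T}\{B_T-B_s+B_s/n\},$$
and the nonincreasing term can only lower this maximum. This proves i).

**Optimality.** In (11), take $\nu$ uniform on the unit vectors and $\zeta=(0,e^K,n)$. A leader design then maximizes

$$\sum_iP_{\theta^i}(d=i)-e^KP_0(d\ge1).\tag{12}$$

For any design, $(e^{X_{(1)}}-e^K)^+$ is a $P_0$-submartingale, so (12) is at most $E_0(e^{X_{(1)}(T)}-e^K)^+$. By (3), this bound is the same for all leader designs, and ours attains it.

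Every design therefore has (12) at most $n(1-\beta)-e^K\alpha$. If $P_0(d\ge1)\le\alpha$, it follows that $\min_iP_{\theta^i}(d=i)\le1-\beta$.

With a cap $T'<T$, continue sampling the treatment that leads at $T'$ until time $T$. By strict Jensen's inequality for a lognormal variable, this strictly increases $E_0(e^{X_{(1)}}-e^K)^+$. So the bound is strict for cap $T'$. □

### EC.3.3. Proof of Corollary 1

For fixed $T$, $\alpha$ strictly decreases to zero in $K$ and $\beta$ strictly increases, with $\alpha(T,0)=\beta(T,0)$. Hence there is a continuous function $K(T)\ge0$ along which $\alpha/\beta=\alpha_0/\beta_0$.

As $T\to\infty$, $\alpha\le\alpha(T,0)\to0$ along this curve, and so $\beta\to0$. As $T\to0$, $\beta\ge\beta(T,0)\to(1+b)/2$. A solution exists by continuity, and Theorem 1 gives its minimality.

For $T=2na$ and $K=\log(\beta_0/\alpha_0)$, (4) gives $(\alpha,\beta)\to(e^{-K-a},e^{-a})$ as $n\to\infty$. Both errors are eventually below their targets if $a>\log(1/\beta_0)$, and above them if $a<\log(1/\beta_0)$. Theorem 1 then gives the limit. □

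## Appendix EC.4. Proof of Theorem 3

Write $\pi(z)=e^z/(1+e^z)$. The prior mixture has density $H(X_t)/H(x)$ with respect to $P_0$, and the posterior beliefs are $\pi(X_i)$. Thus (2) equals $\mathcal J/H(x)$ with

$$g_0=R_0+\kappa_0-\kappa_0H,\qquad g_i=H\,G(\pi(x_i)).$$

The uncapped claim follows from the capped one by truncation, using bounded convergence for payoffs and monotone convergence for costs. By Lemma EC.4, it suffices to show that every $W_k$ lies in $\mathcal L$.

Put $V_k=W_k/H$ and $F_k^i=W_k-g_i$. Let
$$\rho(z)=\frac{1+e^z}{1+e^{z-\delta}},\qquad\mu(z)=\min(e^\delta,\rho(z)^2).$$
Then $\rho$ is increasing and $1\le\rho\le\mu\le e^\delta$. Moreover, $\mu(z)=\rho(z)^2$ for $z\le0$, and $\mu(z)=e^\delta$ for $z\ge\delta$.

We prove four statements together by backward induction on $k$.

**(A)** Fix all coordinates except $i$ at nonpositive lattice values, and regard $V_k$ as a function of $x_i$. For lattice $z\ge0$,
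$$V_k(z)-V_k(-z)\le(R_a+\kappa_a)\big(\pi(z)-\tfrac12\big).$$

**(B)** $F^i_k(y)\le\mu(y_j)F_k^i(y-\mathbf e_i-\mathbf e_j)$ whenever $y_i\ge y_j$.

**(C)** $F_k^i$ satisfies (10).

**(D)** $W_k\in\mathcal L$, and $(W_k-g_0)/H$ is monotone.

At $k=M$, only the stopping cases below occur. For $k<M$, (D) at $k+1$ lets us assume that a leader is sampled whenever continuing is optimal.

### EC.4.1. Step I: Proof of (A)

The case $z=0$ is trivial. For $z>0$, treatment $i$ is the unique leader. Consider the optimal action there.

If it is to abandon, the difference is nonpositive, because $g_0/H$ is nonincreasing in $x_i$.

If it is to approve, use $V_k(-z)\ge-\kappa_0$ and
$$G(\pi)+\kappa_0=(R_a+\kappa_a)(\pi-\tfrac12)+\tfrac12(R_a+2\kappa_0-\kappa_a).$$

If it is to sample $i$, use the same experiment at $-z$. Under $\mathsf P_i^H$, the upward probability at $z$ equals the downward probability at $-z$, and $\pi$ is a martingale. The induction hypothesis and $\omega_m\le1$ then give (A).

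By (8), $V_k$ is convex in each belief separately. Its chord slope over $[\pi(-\delta),\pi(\delta)]$ is at most $(R_a+\kappa_a)/2$ by (A). Consequently, if all coordinates of $y$ are nonpositive,

$$V_k(y)-V_k(y-\mathbf e_i)\le\tfrac12(R_a+\kappa_a)\big(\pi(y_i)-\pi(y_i-\delta)\big).\tag{13}$$

### EC.4.2. Step II: Proof of (B)

Let $w_i=e^{y_i}$ and $\hat H=\prod_{\ell\ne i,j}(1+w_\ell)$. For $a\in[-\kappa_a,R_a]$, define

$$\Sigma_a=aH-g_i=\hat H(1+w_j)\big[(a+\kappa_a)-(R_a-a)w_i\big].$$

When $y_i\ge y_j$, the value $F_k^i(y)$ is the largest of

$$0,\qquad R_0+\kappa_0+\Sigma_{-\kappa_0},\qquad\Sigma_{G(\pi(y_\ell))}\ \ (\ell\ne i,j),\qquad\omega_m\mathsf P_\ell F^i_{k+1}+(1-\omega_m)\Sigma_0-\gamma_mH.\tag{14}$$

At every state, each of these is a lower bound for $F_k^i$.

Put $y'=y-\mathbf e_i-\mathbf e_j$ and $\mu=\mu(y_j)$. In passing from $y'$ to $y$, the positive term of $\Sigma_a$ is multiplied by $\rho(y_j)\le\mu$. Its negative term is multiplied by $e^\delta\rho(y_j)\ge\mu$. The function $H$ is multiplied by $\rho(y_i)\rho(y_j)\ge\mu$. So $\Sigma_a$, $-H$ and nonnegative constants all satisfy $F(y)\le\mu F(y')$. This settles the stopping cases.

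Now suppose that a leader $\ell$ is sampled. Unless $i$ and $j$ are both leaders, the two successors $y\pm\mathbf e_\ell$ retain the value $y_j$ and the order $y_i\ge y_j$. Then (B) follows from (14) and induction. Two tied cases remain.

*Both lead and $y_j\ge\delta$.* Here $\mu=e^\delta$. By induction, $F^i_{k+1}$ satisfies (9). It satisfies the same inequality when the order of the two coordinates is reversed. Indeed, $F^j_{k+1}$ does, and
$$F^i_{k+1}-F^j_{k+1}=\hat H(R_a+\kappa_a)(w_j-w_i)$$
scales by exactly $e^\delta$. So the argument through (14) applies again.

*Both lead and $y_j\le0$.* Here $\mu=H(y)/H(y')$, so (B) reads
$$V_k(y)-V_k(y')\le(R_a+\kappa_a)\big(\pi(y_i)-\pi(y_i-\delta)\big).$$
All coordinates are nonpositive, and two applications of (13) prove it.

### EC.4.3. Step III: Proofs of (C) and (D)

Let $y''=y-\mathbf e_i+\mathbf e_j$. If $y_i=y_j+\delta$, then $y''$ is a permutation of $y$ and $g_i(y'')\le g_i(y)$. This gives (C).

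If $y_i\ge y_j+2\delta$, passing to $y''$ lowers $w_i$ and $w_i+w_j$, raises $w_j$, and preserves $w_iw_j$. Hence neither $\Sigma_a$ nor $-H$ decreases. Every successor of $y$ still has coordinate $i$ above coordinate $j$. So (C) follows from (14) and induction.

For (D), Lemma EC.1 gives $\mathsf P_*W_{k+1}\in\mathcal L$. We claim that $C_k\in\mathcal L$ and that $(C_k-g_0)/H$ is monotone.

In case i), $g_0=0$ and $C_k=H\chi(\mathsf P_*W_{k+1}/H)$, where $\chi(v)=\max_m(\omega_mv-\gamma_m)$. Both claims follow from Lemma EC.2.

In cases ii) and iii), a single pair $(\omega,\gamma)$ is always optimal, and
$$C_k-g_0=\omega\mathsf P_*(W_{k+1}-g_0)-(1-\omega)g_0-\gamma H.$$
Membership in $\mathcal L$ is immediate. Monotonicity follows from Lemma EC.2(a), since $-g_0/H=\kappa_0-(R_0+\kappa_0)/H$ is monotone.

Lemma EC.2(b) with $\chi(v)=v^+$ now gives $\max(C_k,g_0)\in\mathcal L$. By (B), (C) and Lemma EC.3, $W_k\in\mathcal L$. Finally, $(W_k-g_0)/H$ is the maximum of the monotone functions $0$, $(C_k-g_0)/H$ and $G(\pi(x_{(1)}))-g_0/H$. □

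## Appendix EC.5. Proof of Theorem 4

**The family $v$.** The function $\phi$ is positive, nondecreasing, Lipschitz and piecewise linear. So $v(\cdot\,;u)$ exists on $(0,1)$ and is strictly convex. Its slope tends to $-\infty$ at zero, so it has a unique minimizer, which lies below $u$.

It takes each kink value of $\phi$ at most twice. Difference quotients in $u$ therefore converge, by dominated convergence in the integral form of the equation. The limit $z=\partial_uv$ solves
$$\Gamma z=\phi'(v)z,\qquad z(u)=0,\qquad z'(u)=-v_{\pi\pi}(u;u)<0.$$
Both $z$ and $z'$ are jointly continuous, and $z>0$ for $\pi<u$. Thus the minimum of $v(\cdot\,;u)$ is continuous and strictly increasing in $u$. It is negative when $G(u)=0$.

Whenever $y<u$ and $v_\pi(y;u)\ge0$, we have

$$\int_y^u\frac{2\phi(0)}{\pi^2(1-\pi)^2}\,d\pi\le R_a+\kappa_a.\tag{15}$$

So the minimizer tends to 1 as $u\to1$. Since $v\ge G$, the minimum is eventually positive. This gives $u^*$ and $l^*$.

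**The boundary $U$.** Peano's theorem gives a local solution of (5) in $\{y<U<1\}$ between the jumps of $J$. Along it, $s(y)=v_\pi(y;U(y))$ satisfies $s(l^*)=0$ and $s'=v_{\pi\pi}+J(z'/z)s$. Hence $s\ge0$, and $U$ is nondecreasing.

For $y\le p_2$, (15) keeps $U$ away from 1. Also $U-y$ cannot tend to zero there. If it did, then $s\to R_a+\kappa_a$ and $z\to0$, which would force $U'\to\infty$. The solution therefore extends to $p_2$, and is constant afterwards.

**Verification.** For $y\le\pi$, define

$$w(\pi,y)=\begin{cases}0,&\pi\le l^*,\\v(\pi;U(y)),&l^*<\pi<U(y),\\G(\pi),&\pi\ge U(y).\end{cases}$$

Convexity and $U\ge u^*$ give $w\ge\max(0,G)$. Also $\Gamma w\le\phi(w)$, with equality in the middle region. Both $w$ and $w_\pi$ are bounded.

In a leader design, let $\Pi=\pi_{(1)}$ and $y_t=\min_{s\le t}\Pi_s$. By Lemma 1, the sum of the beliefs is $\Pi+\sum_{j\ge2}\min(p_j,y_t)$, and $U(y_t)=U(\pi_{(2)})$. Under the prior, this sum is a martingale $\mathcal M$ with $d\langle\mathcal M\rangle=\Pi^2(1-\Pi)^2dt$. So $d\Pi=d\mathcal M-J(y_t)\,dy_t$, and

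$$dw(\Pi_t,y_t)=w_\pi\,d\mathcal M+\Gamma w\,dt+(w_y-Jw_\pi)\,dy_t.$$

Itô's formula applies because the pieces join with continuous first derivatives and have locally bounded second derivatives in $\pi$. By the occupation formula, the process spends zero time on the joining curves.

The measure $dy_t$ is carried by $\{\Pi_t=y_t\}$. There its coefficient vanishes, by (5) above $l^*$ and trivially below $l^*$. Since $\Gamma w\le k_m+r_mw$ for every $m$, the process
$$D_tw(\Pi_t,y_t)-\int_0^tD_s\sum_mk_m\,dI_m$$
is a supermartingale. So no leader design earns more than $w(p_1,p_1)$. By Theorem 3, no design does.

Under the stated policy, the process is a martingale until $\tau$. Before $\tau$, the quadratic variation of the bounded martingale $\mathcal M$ grows at a rate bounded away from zero, so $E\tau<\infty$. At $\tau$, $w$ equals the terminal payoff. The policy therefore attains the bound. □

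## Appendix EC.6. Proof of Proposition 1

Take $R_a=\kappa_a=1$, $\kappa_0=0$, $\lambda>0$ and any experiment $(\eta_2,c_2)$. First consider one treatment with abandonment payoff $1-\pi$. By the standard one-treatment solution (WZ, Theorem 2 and its proof), the value $\bar v$ is continuously differentiable. It solves $\Gamma\bar v=k_2+r_2\bar v$ on an interval $(l,u)$, and equals $\max(1-\pi,2\pi-1)$ outside it. It therefore has a minimum $\xi>0$ at some $\pi^*\in(l,u)$.

Add an experiment with $\eta_1<\eta_2$ and $k_1+r_1\xi=k_2+r_2\xi$. Choosing $\eta_1$ close to $\eta_2$ makes $c_1>0$. Since $\bar v\ge\xi$ and $r_1>r_2$, the one-treatment value is still $\bar v$.

Now take two treatments with priors $(\pi^*,y)$, where $y$ is small, and set $R_0=1/(1-y)$. Abandonment pays $\varrho(1-\pi_1)$, where $\varrho=(1-\pi_2)/(1-y)$ starts at 1.

**Leader designs earn at most $\xi$.** Let $v_0$ be the one-treatment function $w$ of EC.5 for this menu with $\lambda=0$. It satisfies $v_0\ge G^+$ and $\Gamma v_0\le\min_mk_m$, and it vanishes near zero. The nonnegative function
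$$R_0(1-\pi_1)(1-\pi_2)+v_0(\pi_1)+v_0(\pi_2)$$
dominates every stopping payoff. Discounted and net of costs, it is a supermartingale under any design. Hence abandonment is optimal at $(y,y)$ for small $y$. A leader design samples only treatment 1 until that state is reached, so it earns at most $\bar v(\pi^*)=\xi$.

**A better design.** Let $\sigma_a$ sample only treatment 1 and stop at $l$ or $u$. It uses the slow experiment exactly when $|\pi_1-\pi^*|<a$. For a fixed $\varrho$, its benefit is
$$B_a+(\varrho-1)b_a,\qquad b_a=(1-l)\,E[D_\tau;\text{abandon}],$$
where $B_a$ is its benefit at $\varrho=1$.

Let $O_a$ be the information time spent using the slow experiment. Then $EO_a=O(a)$. During this time, Itô's formula shows a loss at rate at most $(r_1-r_2)(\bar v-\xi)=O(a^2)$. Thus $B_0=\xi$ and $B_a\ge\xi-O(a^3)$. Also,

$$b_0-b_a=(1-l)\,E\big[e^{-r_2\tau}\big(1-e^{-(r_1-r_2)O_a}\big);\text{abandon}\big].$$

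The ratio $O_a/a$ tends to a positive multiple of the local time at the starting point, which is almost surely positive. By Fatou's lemma, $b_0-b_a\ge ca$ for some $c>0$ and all small $a$.

Begin by sampling treatment 2 until $\varrho$ reaches $1\pm\epsilon$. The two outcomes are equally likely, and the expected loss from costs and discounting is $O(\epsilon^2)$. Then use $\sigma_0$ if $\varrho=1+\epsilon$, and $\sigma_a$ with $a=\epsilon^{2/3}$ otherwise. The benefit is at least
$$\xi+\tfrac12c\,\epsilon^{5/3}-O(\epsilon^2),$$
which exceeds $\xi$ for small $\epsilon$. □
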